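# What Is a Stratification Worth? Edge Sum Estimation Below the Birthday Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a sum over the edges of an $n$-vertex graph that can only be explored by neighborhood queries from a seed. On rapidly mixing graphs, about $\sqrt n$ queries are necessary and sufficient. The Ripple estimator of Teixeira et al. uses one further ingredient, a stratification of the vertices that can be evaluated anywhere. We ask what this ingredient is worth when the strata are chosen as badly as possible, provided that every vertex except the seed has a neighbor in an earlier stratum.

We prove that with $R$ strata the optimal exponent of $n$ is $\frac12-\Theta(1/\log\log R)$. In particular, knowing each vertex's distance from the seed beats the $\sqrt n$ bound by a polynomial factor on bounded-degree expanders. The matching lower bound holds for all algorithms, even when the strata are the distance layers.

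**Keywords:** Stratification, Random Walk, Graph Size Estimation, Sublinear Algorithms, Query Complexity

## 1 Introduction

Our task is the following. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, all unknown. Given $f\colon\mathcal E\to[-B,B]$ and $0<\epsilon\le 1/4$, we want to estimate
$$\mu(\mathcal E)=\sum_{e\in\mathcal E}f(e)\tag{1}$$
to within $\epsilon Bm$. For $f\equiv1$, this asks for $m$ with relative error $\epsilon$.

**Assumption 1 (Stratified Query Model).** We are given a seed $x_0$ and an upper bound $\tau$ on the mixing time (Definition 1). Each vertex $v$ has a stratum number $\rho(v)\in\{1,\dots,R\}$. A query names a vertex seen so far and returns its neighbors with their stratum numbers.

Without stratum numbers, the dependence on $n$ is well understood. Counting collisions between random walks takes $\tilde O(\tau\sqrt n)$ queries for constant $\epsilon$. The factor $\sqrt n$ is needed even on 3-regular expanders (Katzir et al. 2011; Kanade et al. 2017; Ben-Hamou et al. 2018). We call this the *birthday bound*.

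Teixeira et al. (2020) introduced $\rho$ in their Ripple estimator, which runs random walk tours in one stratum after another. They prove consistency and recommend using few, well-connected strata, but they do not bound the number of queries needed for a given accuracy. Their method raises a basic question. Does a stratification help only when it suits the graph, or does the ability to walk back toward the seed always make the task easier?

**Contributions.** We show that a stratification with few strata always helps on rapidly mixing graphs, and we determine by how much. With $R$ strata, the worst-case query complexity has exponent
$$\alpha(R)=\frac12-\Theta\!\left(\frac1{\log\log R}\right).$$

The upper bound (Theorem 1) is a new estimator that makes no assumption on the sizes of the strata or on their internal connectivity. To our knowledge, it is the first to use stratum numbers to beat the birthday bound in the worst case.

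The lower bound (Theorem 2) shows that the doubly logarithmic dependence on $R$ is inherent. Both bounds carry over to bounded-degree graphs with $R\log n$ strata. The results are asymptotic, and we make no claim about practical running times.

## 2 Background and Prior Work

Logarithms are binary, and $\tilde O$ hides powers of $\log(n\tau/\epsilon)$. A *dart* is an edge with a direction, so there are $N=2m$ darts. The *height* of a rooted tree is the largest number of nodes on a path from the root. Every node is its own ancestor and descendant. Appendix A lists our notation.

**Definition 1 (Mixing Bound).** Let $P$ be the lazy simple random walk on $\mathcal G$ and $\pi$ its stationary distribution. We require $|P^\tau(u,v)/\pi(v)-1|\le1/2$ for all $u,v$.

The maximum relative error is submultiplicative in the number of steps. So with $O(\tau\log(1/\epsilon))$ queries we can draw a random dart whose probabilities all lie in $(1\pm\epsilon/20)/N$. We call it a *sample*. Samples are drawn independently.

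### 2.1 Stratifications

**Definition 2 (Descending Stratification).** The function $\rho$ is *descending* if $\rho(x_0)=1$ and every other vertex $v$ has a neighbor $u$ with $\rho(u)<\rho(v)$.

We assume this throughout. One example is $\rho(v)=1+\operatorname{dist}(x_0,v)$. Another is the stratification that Teixeira et al. use for subgraph counting, taken with a single seed.

Neither this condition nor the mixing bound can simply be dropped. Splitting the vertices into the seed and the rest reveals nothing. Without a mixing bound, three descending strata can force $\Omega(n)$ queries: take a star centered at the seed, and either attach a second star of the same size to a random leaf or do not.

### 2.2 Estimates from Sets of Known Size

We use the capture–recapture principle in the following form.

**Definition 3 (Anchor).** An *anchor* is a set $X$ of darts together with a membership test, a known integer $w$, and a coin that shows heads with probability $|X|/w$. Let $c_{\rm test}$ be the expected number of queries used to test a uniform dart. Let $c_{\rm coin}$ bound the number of queries per toss. Define
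$$\operatorname{cost}(X)=\frac N{|X|}(\tau+c_{\rm test})+\frac w{|X|}(1+c_{\rm coin}).\tag{2}$$

**Lemma 1 (Anchor Estimate).** *Let $0<\eta<1/2$, and let $s=\lceil C\epsilon^{-2}\log(1/\eta)\rceil$ for a large constant $C$. For a nonempty anchor, let $T_1$ be the number of tosses until $s$ heads appear, and $T_2$ the number of samples until $s$ of them lie in $X$. Then $\hat m=wT_2/(2T_1)$ lies in $(1\pm\epsilon/3)m$ with probability at least $1-\eta$. The expected number of queries is $O(s\log(1/\epsilon)\operatorname{cost}(X))$.*

A poor anchor therefore makes the estimate slow, but not wrong. Taking $X$ to be $q$ samples costs about $\tau(q+N/q)$ in total, which gives the birthday bound on sparse graphs. To do better, we must enlarge $X$ by more than we increase the cost of testing it.

## 3 Recursive Anchors

We first use $\rho$ to arrange the darts in a shallow tree. We then grow anchors below sampled nodes of this tree, and place cheap filters in front of each expensive membership test.

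### 3.1 The Dart Tree

For $v\ne x_0$, let $p(v)$ be the first neighbor of $v$, in order of names, that lies in an earlier stratum. Write $(v,i)$ for the dart from $v$ to its $i$-th neighbor.

**Definition 4 (Dart Tree).** The tree $\mathcal T$ has the darts as nodes and $(x_0,1)$ as root. The children of $(v,i)$ are $(v,2i)$ and $(v,2i+1)$, when they exist. If the $i$-th neighbor $u$ of $v$ has $p(u)=v$, then $(u,1)$ is a further child.

This tree has $N$ nodes, at most three children per node, and height at most $h=R(\lfloor\log\Delta\rfloor+1)$. *Opening* a node, that is, listing its children, takes two queries. Listing its ancestors takes at most $R$ queries. We store answers, so reopening a node is free.

**Definition 5 (Explorer and Truncated Power).** An *explorer* $E$ is a deterministic procedure that, given a node $u$, returns a set $E(u)\ni u$ of descendants of $u$ and opens no node outside $E(u)$. An *$E$-hop* is a move from $u$ to a node of $E(u)$.

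The *truncated power* $\hat E$ with radius $a\ge1$ and budget $t\ge1$ starts from $\{u\}$. It goes through the nodes $u'$ fewer than $a$ hops from $u$ in breadth-first order and adds $E(u')$ for each. It stops early once it holds more than $t$ nodes. We call $u$ a *burst* of $\hat E$ if $|\hat E(u)|>t$.

Then $\hat E$ is again an explorer. The set $\hat E(u)$ contains $E(u)$, lies within $a$ $E$-hops of $u$, and has size at most $t+\max_v|E(v)|$. If $u$ is not a burst, then $\hat E(u)$ contains every node within $a$ $E$-hops of $u$.

### 3.2 Filters and Anchors

**Definition 6 (Recursive Anchors).** Fix positive integers $z,\ell,L$ and a set $F\subseteq\{1,\dots,L\}$. For $0\le i\le L$, put
$$g=4^\ell,\qquad t_i=g^{i+1},\qquad a_i=2^{2^{L-i}}.$$
The *skeleton* $Y$ consists of all ancestors of $2^z$ samples. Let $E_0(u)$ be the set of descendants within distance $\ell$ of $u$. For $i=1,\dots,L$, define:

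- $\hat E_i$, the truncated power of $E_{i-1}$ with radius $a_i$ and budget $t_i$;
- the *filter* $\Phi_i$, the set of nodes within $a_i$ $E_{i-1}$-hops of $Y$;
- the set $X_i=\bigcup_{u\in Y}\hat E_i(u)$;
- $E_i=E_{i-1}$ if $i\in F$, and $E_i=\hat E_i$ otherwise.

Note that $a_{i-1}=a_i^2$. By induction, $E_i(u)$ and $\hat E_i(u)$ have at most $2t_i$ nodes.

**Proposition 1.** *Each $X_i$ is an anchor with $w=2t_i|Y|$ and $c_{\rm coin}=O(ht_i)$. Membership of $x$ can be tested in two stages.*

1. *Check $x\in\Phi_j$ for each $j\in F$ with $j<i$, in increasing order, and then for $j=i$. Each check takes $O(ht_{j-1})$ queries. Reject at the first failure.*
2. *Check $x\in X_i$ with $O(ht_i)$ queries.*

The analysis tracks a large set of nodes that lie few hops from the skeleton. In round $i$, one of three things happens. If many nodes pass $\Phi_i$, we track those nodes instead. If few nodes lie below bursts, we lengthen the hops. In both cases the number of hops drops to about its square root. Otherwise $X_i$ is large and its expensive test is rarely reached. A square root can be taken only about $\log\log R$ times, so the last case must occur.

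To state this precisely, define the *effective number of strata*
$$\kappa=4+\frac{R\log\Delta}{\log n}\le R+4.$$

**Proposition 2 (A Cheap Anchor Exists).** *Let $R\le n^{1/10}$, $L=\lceil\log\log\kappa\rceil+3$ and $\delta=1/(40(L+1))$. There are $z,\ell=O(\log n)$ such that, with probability $1-o(1)$, some choice of $F$ and $i$ gives*
$$\operatorname{cost}(X_i)=\tilde O\big((\tau+R)N^{1/2-\delta}\big).$$
*Building $Y$ takes the same order of queries.*

Dense graphs need no stratification. The next statement adapts the degree-binning argument of Beretta et al. (2025) to our setting.

**Proposition 3 (Dense Graphs).** *There is a construction with three integer parameters that, for suitable values of size $O(\log n)$, uses $\tilde O(\tau n/\sqrt m)$ queries and returns an anchor of cost $\tilde O(\tau n/\sqrt m)$ with probability $1-o(1)$.*

The estimator tries all parameter values with doubling query budgets and keeps the first estimate it obtains.

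**Theorem 1.** *There is an algorithm that is given only $x_0,\tau,f,\epsilon$ and has the following guarantee. For every graph and every descending stratification with $R\le n^{1/10}$, with probability at least $2/3$ it estimates $\mu(\mathcal E)$ to within $\epsilon Bm$ using*
$$\tilde O\!\left((\tau+R)\,\epsilon^{-2}\,n^{\frac12-\frac1{480\log\log\kappa}}\right)$$
*queries.*

For distance layers we have $R\le\tau+1$. On bounded-degree expanders, $\tau=O(\log n)$ and so $\kappa=O(1)$. The bound is then $n^{1/2-\Omega(1)}$ for constant $\epsilon$. On any graph with polylogarithmic $\tau$, distance layers save a factor $n^{\Omega(1/\log\log\log n)}$.

## 4 A Matching Lower Bound

We construct two random forests that look alike although one has twice as many nodes as the other. We then turn them into rapidly mixing graphs.

Fix an integer $J\ge5$, let the integer $b$ tend to infinity, and put $\lambda=b^{-J}$. In this section and Appendix D, implied constants may depend on $J$, except in bounds written in terms of $J$ alone. Trees are rooted and unordered, with height $O(1)$ and at most $b$ children per node.

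### 4.1 Marked Forests

Marks will play the role of samples.

**Definition 7 (Shapes and Legs).** A *marked tree* $P$ carries $k(P)\le J$ marks on its nodes, possibly several on one node. Its *shape* is the marked subtree formed by the root and all ancestors of marked nodes. The *leg length* of a mark is its distance from the shape formed by the other marks. A marked tree is *$\ell$-long* if all leg lengths are at least $\ell$, which holds vacuously when there are no marks. A *$(k,r)$-spider* is the shape made of $k$ paths of $r$ edges that share only the root, each ending in one mark.

Marked trees are taken up to isomorphism, so there are $O(1)$ shapes. Measures are finite, and nonnegative unless called signed. For a signed measure $\nu$ on marked trees, let $\bar\nu$ be its image on shapes, and put
$$\|\nu\|=\sum_P|\nu(P)|\,\lambda^{-k(P)}.$$

**Definition 8 (Populations and Views).** A *population* $A$ is a measure on unmarked trees, with total mass $|A|$. Its *view* $v_\theta(A)$ is obtained by placing an independent Poisson($\theta$) number of marks on each node and discarding outcomes with more than $J$ marks. At *scale* $S$, we put $\theta=\lambda/S$ and abbreviate $v_1=v_\theta$ and $v_2=v_{2\theta}$.

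If the trees of $A$ have $O(S)$ nodes, then $\|v_i(A)\|=O(|A|)$.

**Definition 9 (Indistinguishability).** The *forest with intensity $\nu$* contains an independent Poisson($\nu(P)$) number of copies of each $P$. Its nodes have independent uniform labels in $[0,1]$. An *observer* sees the labeled shapes of all its trees. It may then adaptively open at most $Q$ nodes that it has seen, learning their children.

Write $\nu\sim_Q\nu'$ if the best observer distinguishes the two forests with advantage $o(1)$. Write $\nu\approx_{Q,\zeta}\nu'$ if $\nu+\xi\sim_Q\nu'+\xi'$ for some measures $\xi,\xi'$ of norm $O(\zeta)$, called the *slack*.

An observer can simulate an additional independent forest. Hence both relations can be chained and added $O(1)$ times. Also, $\|\nu-\nu'\|=O(\zeta)$ implies $\nu\approx_{Q,\zeta}\nu'$.

### 4.2 Three Operations

The first operation makes children harder to find. Let $G$ be the complete $b$-ary tree with $b^J$ leaves, with every edge replaced by a path of $\ell=O(1)$ edges. To *substitute* $G$ into a marked tree, replace each node by a copy of $G$. Hang each child's copy below a uniform leaf of its parent's copy, and move each mark to a uniform node of its own copy. All choices are independent. Write $\nu[G]$ for the resulting measure.

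**Lemma 2 (Substitution).**

(a) *$v_\theta(A[G])=v_{\theta|G|}(A)[G]$.*

(b) *$\|\nu[G]\|=\|\nu\|$, and the part of $\nu[G]$ that is not $\ell$-long has norm $O(b^{1-J}\|\nu\|)$.*

(c) *If $\nu\sim_Q\nu'$, then $\nu[G]\sim_{Qb^{J-2}}\nu'[G]$.*

The second operation cancels a discrepancy between shapes with long legs. Put $\omega=(J^2+1)^{J^2}$.

**Lemma 3 (Compensation).** *Let $S=\Theta(b^d)$ for an integer $2\le d\le J^2$, and let $\ell_0\ge1$ be a constant integer. Let $D$ be a signed measure on $\omega\ell_0$-long shapes of height at most $H$. There are populations $C_1,C_2$ of mass $O(\|D\|)$, whose trees have $O(S)$ nodes and height at most $H$, such that*
$$\|\bar v_1(C_1)-\bar v_2(C_2)-D\|=O(b\|D\|/S).$$
*The part of each $v_i(C_i)$ that is not $\ell_0$-long also has norm $O(b\|D\|/S)$.*

The compensating trees could be recognized if they were opened. The third operation hides them among many trees with the same shapes.

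**Lemma 4 (Cover).** *If $\bar U=\bar U'\le\gamma\bar W$ and $Q\gamma=o(1)$, then $W+U\sim_QW+U'$.*

### 4.3 The Recursion

The cover must itself look the same at both marking rates. We obtain it from the same construction with fewer trees, which leads to a double induction. Put
$$M_K=b^{J(K-1)},\qquad \eta_j=b^{-(J-2)j},\qquad Q_j=b^{(J-2)j-2J}.$$

**Proposition 4.** *For $2\le j\le J$ and $0\le K\le J$, there are integers $1\le r_{j,K}<H_{j,K}\le2^{2^{O(J)}}$ with the following property. At every scale $S=\Theta(b^{Jj})$, there are populations $A_1,A_2$ such that:*

(i) *$|A_i|=O(M_K)$, and their trees have $O(S)$ nodes;*

(ii) *$\bar v_1(A_1)$ gives mass $\Omega(M_K\lambda^k)$ to the $(k,r_{j,K})$-spider, for each $0\le k\le J$;*

(iii) *$v_1(A_1)\approx_{Q_j,\,M_K\eta_j}v_2(A_2)$;*

(iv) *all trees, including those in the slack, have height at most $H_{j,K}$.*

The two forests carry about equally many marks, although one is marked at twice the rate of the other. Their sizes therefore differ by a factor of two. Adding long paths along a random expander gives the lower bound.

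**Theorem 2.** *For each $J\ge5$ there is $R_J\le2^{2^{O(J)}}$ such that no algorithm using $n^{1/2-2/J}$ queries estimates $m$ with relative error $1/4$ and probability $2/3$ on all large inputs. This holds even if $\rho(v)=1+\operatorname{dist}(x_0,v)$ and the inputs are restricted to either of the following classes:*

(a) *$R\le R_J$ and $\tau=O(\log n)$;*

(b) *$\Delta\le7$, $R\le R_J\log n$ and $\tau=O(\log^3n)$.*

Theorem 1, together with Theorem 2 for the largest admissible $J$, answers our question.

**Corollary 1.** *Let $\alpha(R)$ be the infimum of all $\alpha$ for which $O(n^\alpha)$ queries solve task (1), with $\epsilon=1/4$ and probability $2/3$, on all inputs with at most $R$ descending strata and $\tau\le\log^4n$. Then, as $R\to\infty$,*
$$\alpha(R)=\frac12-\Theta\!\left(\frac1{\log\log R}\right).$$
*The same holds for graphs of maximum degree at most 7 with at most $R\log n$ strata. Both statements remain true when the strata must be the distance layers.*

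## 5 Related Work

**Graph Size Estimation.** Estimators based on tours (Avrachenkov et al. 2016) are the starting point of Ripple. Katzir et al. (2011) use collisions, and Kanade et al. (2017) prove lower bounds. Ben-Hamou et al. (2018) estimate $m$ in $O(t_{\rm unif}+t_{\rm rel}^{5/6}\sqrt n)$ walk steps, where $t_{\rm unif}$ and $t_{\rm rel}$ are the uniform mixing and relaxation times, and show that this is optimal in their model. Their dependence on mixing is better than ours, so Theorem 1 is an improvement when $\tau$ and $R$ are small, for example polylogarithmic. Beretta et al. (2025) use structural queries to go below $\sqrt n$ for size estimation when the average degree is large. Those savings vanish at bounded degree.

**Tree Sizes and Sums.** Knuth (1975), Chen (1992), and Vaisman and Kroese (2017) estimate the size of a tree by probing from its root, Chen with the help of strata. Stockmeyer (1985) proved lower bounds for such probing. These models have no uniform samples. Motwani et al. (2007) and Beretta and Tětek (2024) combine uniform and proportional sampling to estimate a sum, which resembles our problem with three strata. We know of no earlier tradeoff between depth and the query exponent.

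**Techniques.** Truncated powers are related to the truncated graph exponentiation of Andoni et al. (2018). Hiding a subtree below a random leaf is a standard device in lower bounds for tree probing. Lemma 3 uses Poisson moment matching, as in the support size lower bounds of Raskhodnikova et al. (2009). Subdivided random expanders appear in the lower bounds of Ben-Hamou et al. (2018).

## 6 Conclusions

Any descending stratification with few strata makes edge sums easier to estimate on a rapidly mixing graph. The guaranteed saving in the exponent is of order $1/\log\log R$, and no algorithm can guarantee more. We have not determined the constant in this expression, the value of $\alpha(R)$ for small $R$, or the best dependence on $\tau$ and $\epsilon$.

## A Notation

Letters not listed here are local to the section or proof in which they appear.

| Symbol | Meaning |
|---|---|
| $n,\ m,\ N$ | Numbers of vertices, edges and darts |
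| $\rho,\ R,\ \kappa,\ \tau$ | Stratification, number of strata, effective number of strata, mixing bound |
| $\mathcal T,\ h,\ Y$ | Dart tree, bound on its height, skeleton |
| $E_i,\ \hat E_i,\ a_i,\ t_i$ | Explorer, truncated power, radius, budget |
| $\Phi_i,\ X_i$ | Filter and anchor of round $i$ |
| $J,\ b,\ \lambda,\ S$ | Fixed integer, branching bound, $b^{-J}$, scale |
| $\bar\nu,\ v_i(A)$ | Measure on shapes, view of a population |

## B Proofs for Section 2

*Proof (Lemma 1).* With success probability $p$, the number of trials needed for $s$ successes has mean $s/p$. By Chernoff's bound, it lies in $(1\pm\epsilon/20)s/p$ except with probability $2e^{-\Omega(\epsilon^2s)}$. The two success probabilities here are $|X|/w$ and $(1\pm\epsilon/20)|X|/N$. Hence $wT_2/T_1\in(1\pm\epsilon/3)N$ with probability at least $1-\eta$. Testing a sample takes at most $2c_{\rm test}$ queries in expectation, and Wald's identity gives the query bound. ∎

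## C Proofs for Section 3

### C.1 Proof of Proposition 1

*Proof (Test).* Clearly $X_i\subseteq\Phi_i$. Let $j\in F$ with $j<i$. Since $E_j=E_{j-1}$, each $E_{i-1}$-hop consists of at most $a_{j+1}\cdots a_{i-1}$ $E_{j-1}$-hops. As $a_{j+1}\cdots a_i<a_j$, we get $\Phi_i\subseteq\Phi_j$. So no member of $X_i$ is rejected.

A sequence of hops ending at $x$ visits only ancestors of $x$. Running $E_{j-1}$ from each of these at most $h$ nodes therefore decides whether $x\in\Phi_j$. Running $\hat E_i$ from each decides whether $x\in X_i$. ∎

*Proof (Coin).* Choose $u\in Y$ and an index in $\{1,\dots,2t_i\}$ uniformly. Return heads if $\hat E_i(u)$ has an element $x$ with that index and $u$ is the topmost node of $Y$ with $x\in\hat E_i(u)$. Each $x\in X_i$ corresponds to exactly one successful choice, and the check takes $O(ht_i)$ queries. ∎

### C.2 Proof of Proposition 2

*Proof (Parameters).* Assume that $n$ is large. We have $L\ge4$ and $2^L\le16\log\kappa=O(\log n)$. Set
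$$\ell=\lfloor\delta\log N\rfloor,\qquad q=\sqrt{N/g},$$
and choose $z$ with $4q\ln N\le2^z\le8q\ln N$. Then $N^{2\delta}/4\le g\le N^{2\delta}$, so
$$t_L\le N^{1/20},\qquad N^{1/2-\delta}\le q\le2N^{1/2-\delta},\qquad |Y|\le8qh\ln N.\tag{3}$$
Building $Y$ takes $\tilde O((\tau+R)q)$ queries. Since $h\le2\kappa\log N$ and $\ell\ge\frac12\delta\log N$, we also have
$$h/\ell\le160(L+1)\kappa\le2^{7\cdot2^{L-3}}\cdot2^{2^{L-3}}=a_0.\tag{4}$$
∎

*Proof (The Skeleton).* Let $\mathcal T_u$ be the set of descendants of $u$. Call $u$ *heavy* if $|\mathcal T_u|>N/q$, and *light* otherwise. We claim that, with probability $1-o(1)$, both of the following hold.

- **(S1)** Every heavy node is in $Y$.
- **(S2)** For all $F$ and $i$, if $\beta N$ nodes descend from light bursts of $\hat E_i$ and $\beta\ge(2g)^{-L}$, then $|X_i|\ge\beta qt_i/8$.

A sample lies in $\mathcal T_u$ with probability at least $|\mathcal T_u|/(2N)$. So a given heavy node is missed with probability at most $N^{-2}$, which proves (S1).

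For (S2), fix $F$ and $i$. The explorers do not depend on $Y$. Let $Z$ be the set of topmost light bursts of $\hat E_i$. Their subtrees are disjoint and contain $\beta N$ nodes in total. Each $u\in Z$ lies in $Y$ with probability at least
$$1-e^{-q|\mathcal T_u|/(2N)}\ge q|\mathcal T_u|/(4N).$$
These events are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. Thus $|Z\cap Y|$ has mean at least $\beta q/4$ and variance at most its mean. By Chebyshev's inequality, it is at least $\beta q/8$ except with probability $16/(\beta q)=O(N^{-1/3})$.

The sets $\hat E_i(u)$ for $u\in Z\cap Y$ are disjoint, and each has more than $t_i$ nodes. A union bound over the $L2^L$ choices of $F$ and $i$ proves (S2). ∎

*Proof (Choice of $F$ and $i$).* Fix $Y$ satisfying (S1) and (S2). The objects $\hat E_i,\Phi_i,X_i$ depend only on the elements of $F$ below $i$, so we can choose $F$ round by round. Let $\sigma_i=|\Phi_j|/N$ for the largest $j\in F$ with $j\le i$, and let $\sigma_i=1$ if there is none. We maintain $\sigma_i\ge\sigma_{i-1}/g$ and the following invariant:

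> There is a set $P_i$ of at least $2^{-i}\sigma_iN$ nodes, each within $a_i+1$ $E_i$-hops of $Y$.

By (4), every node is within $a_0$ $E_0$-hops of the root, so the invariant holds for $i=0$. Round $i\ge1$ has three cases.

1. If $|\Phi_i|\ge\sigma_{i-1}N/g$, put $i$ in $F$ and take $P_i=\Phi_i$. The invariant holds by definition.
2. Otherwise, if at least $2^{-i}\sigma_{i-1}N$ nodes descend from light bursts of $\hat E_i$, stop.
3. Otherwise, leave $i$ out of $F$. Obtain $P_i$ from $P_{i-1}$ by deleting the descendants of these light bursts.

In Case 3, we have $\sigma_i=\sigma_{i-1}$ and $|P_i|\ge2^{-i}\sigma_iN$. For $x\in P_i$, take a shortest sequence of $E_{i-1}$-hops $u_0,\dots,u_r=x$ with $u_0\in Y$. Then $r\le a_i^2+1$, and $u_1,\dots,u_r\notin Y$. By (S1) these nodes are light. They are ancestors of $x$, so none is a burst. One $\hat E_i$-hop from any of them therefore covers up to $a_i$ steps of the sequence. The step from $u_0$ to $u_1$ is also an $\hat E_i$-hop. Hence $a_i+1$ hops suffice.

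Suppose that the process never stops. Since $a_L+1=3$, (3) gives
$$(2g)^{-L}N\le|P_L|\le|Y|(2t_L)^3\le N^{1/2+1/10+3/20+o(1)}.$$
The left side is at least $N^{19/20-o(1)}$, a contradiction. So Case 2 occurs in some round $i$. ∎

*Proof (Cost).* Put $\sigma=\sigma_{i-1}\ge g^{-L}$. By (S2),
$$|X_i|\ge2^{-L-3}\,qg\cdot\sigma t_{i-1}.$$
The sequence $\sigma_jt_j$ is nondecreasing and at least 1. A uniform dart reaches the check of $\Phi_j$ with probability at most $\sigma_{j-1}$. It reaches the final check with probability less than $\sigma/g$, because Case 1 failed. Therefore $c_{\rm test}=O(Lh\sigma t_{i-1})$. The first term of (2) is then
$$\tilde O\big((\tau+R)N/(qg)\big)=\tilde O((\tau+R)q).$$
For the second term, $w/|X_i|=\tilde O(Rg^L)$ and $c_{\rm coin}=\tilde O(Rt_L)$. Their product is $\tilde O(R^2N^{1/10})=\tilde O(Rq)$. The claim follows from (3). ∎

### C.3 Proof of Proposition 3

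*Proof (Construction).* Let $V_j$ be the set of vertices with degree in $[2^j,2^{j+1})$. Given $j,j',z$, draw $2^z$ samples. Let $U$ be the union of the neighborhoods of those tails that lie in $V_j$. Let $X$ be the set of darts with tail in $U\cap V_{j'}$. The set $U$ is known explicitly, so a membership test takes one query. For the coin, choose a vertex of $U$ and an index in $\{1,\dots,2^{j'+1}\}$, and check whether they name a dart of $X$. Thus $w=2^{j'+1}|U|$. ∎

*Proof (Cost).* Put $\Lambda=\lceil\log n\rceil$. Choose $j,j'$ so that the number $e$ of darts from $V_j$ to $V_{j'}$ is at least $N/\Lambda^2$. Let $y=N/2^{j+j'}$ and $s=\lceil\sqrt y\rceil$. The inequalities $e\le|V_j||V_{j'}|\le Ny$ and $e\le n2^{\min(j,j')+1}$ give
$$\Lambda^{-2}\le y\le4\Lambda^4n^2/N.$$

Suppose that $x\in V_{j'}$ has $c_x$ neighbors in $V_j$. One sample puts $x$ in $U$ with probability at least $p_x=c_x2^j/(2N)$, and $p_x\le1/y$. A batch of $s$ samples does so with probability at least
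$$\tfrac12\min(1,sp_x)\ge\tfrac12p_x\min(y,s)\ge sp_x/(4\Lambda^2).$$
So a batch finds at least $s2^j/(8\Lambda^4)$ vertices of $V_{j'}$ in expectation, and never more than $s2^{j+1}$. It therefore finds at least $s2^j/(16\Lambda^4)$ of them with probability at least $1/(32\Lambda^4)$.

Take $s\Lambda^5\le2^z\le2s\Lambda^5$. With probability $1-o(1)$ some batch succeeds, and then $|X|\ge s2^{j+j'}/(16\Lambda^4)$. It follows that $N/|X|=\tilde O(\sqrt y)$ and $w/|X|=\tilde O(1)$. ∎

### C.4 Proof of Theorem 1

*Proof.* Encode $F$ as an integer below $2^L$. Each anchor of Definition 6 or Section C.3 is then specified by at most five integers and its initial samples.

In phase $p=1,2,\dots$, run Lemma 1 on every such anchor whose parameters are at most $p^2$, with
$$\eta=\frac1{100p^2(p^2+1)^5}.$$
Within a phase, runs with the same $z$ share their $2^z$ initial samples. Abort each run after $2^p$ queries, including those used for its construction, and charge at least one query for each toss or sample. Keep the first estimate $\hat m$ produced. By a union bound, the probability that any run ever returns a value outside $(1\pm\epsilon/3)m$ is below $0.04$.

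If $m\le n^{1+\delta}$, then $N^{1/2-\delta}=O(n^{1/2-\delta/2})$, and we apply Proposition 2. Otherwise $n/\sqrt m\le n^{1/2-\delta/2}$, and we apply Proposition 3. In both cases the required parameters are $O(\log n)$, so for large $n$ they are available once $2^p\ge n^{1/4}$. By Markov's inequality, there is a phase with
$$2^p=\tilde O\big((\tau+R)\epsilon^{-2}n^{1/2-\delta/2}\big)$$
that produces an estimate with probability at least $0.95-o(1)$. All phases up to this one use $2^pp^{O(1)}$ queries. Since $L+1\le6\log\log\kappa$, we have $\delta/2\ge1/(480\log\log\kappa)$. A breadth-first search run alongside handles bounded $n$.

Finally, let $\bar f$ be the mean of $f$ over $O(\epsilon^{-2})$ new samples. With probability at least $0.95$, $|\bar f-\mu(\mathcal E)/m|\le\epsilon B/3$. Then $\hat m\bar f$ is within $\epsilon Bm$ of $\mu(\mathcal E)$. ∎

## D Proofs for Section 4

Call a tree *$\ell$-thin* if, along every root path, the nodes with more than $J$ children are at least $\ell$ apart. A downward path of fewer than $\ell$ edges then passes through at most one such node. So only $O(b)$ nodes lie at distance less than $\ell$ from any given root path.

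**Lemma 5.** *If the trees of $A$ are $\ell$-thin and have $O(S)$ nodes, then the part of $v_i(A)$ that is not $\ell$-long has norm $O(b|A|/S)$.*

*Proof.* A tree $T$ receives $k\ge1$ marks with probability at most $(2\theta|T|)^k$. Given $k$, the marks are independent and uniform, so some leg is shorter than $\ell$ with probability $O(b/|T|)$. The contribution to the norm, per unit mass, is $\lambda^{-k}(2\theta|T|)^kO(b/|T|)=O(b/S)$. ∎

If all leg lengths of a shape $P$ exceed $r$, its *$r$-trunk* is the unmarked tree obtained by deleting the last $r$ nodes on the path to each mark. The deleted paths hung from $k(P)$ distinct leaves of the trunk, which we call its *tips*.

### D.1 Proof of Lemma 2

*Proof (Parts (a) and (b)).* Part (a) is Poisson splitting. Substitution preserves the number of marks, so it preserves the norm and commutes with discarding outcomes with more than $J$ marks.

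Fix one mark and condition on all other choices. The shape of the other marks meets this mark's copy of $G$ in at most $J$ root paths of that copy. For its leg to be shorter than $\ell$, the mark must land at distance less than $\ell$ from one of these paths or from the copy's root. Since $G$ is $\ell$-thin, this allows $O(b)$ of the $\Theta(b^J)$ positions. ∎

*Proof (Part (c)).* We simulate an observer of the substituted forest that makes $Q'=Qb^{J-2}$ openings. The substituted shapes can be generated from the original shapes.

For each original node $u$, secretly draw $b$ independent uniform leaves of its copy, called *slots*. The children of $u$ outside the shape, in order of label, will be attached at the first slots. The simulator needs to open $u$ only when the observer first opens a slot of $u$.

Until then, the slots are conditionally independent and uniform on the unopened leaves of the copy. While at most half of its leaves are open, a new opening hits a slot with probability at most $2b^{1-J}$. At most $2Q'b^{-J}$ copies ever have more than half of their leaves opened. So the simulator opens at most $4b^{1-J}Q'=4Q/b$ nodes in expectation. It exceeds $Q$ with probability at most $4/b$. ∎

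### D.2 Proof of Lemma 3

*Proof (One Round).* Suppose that $D$ is supported on $(J^2+1)\ell$-long shapes, and put $r=(d-1)\ell+1$. Define a *bush with $y$ branches* as follows. Its root has $y$ children, its nodes at depths $\ell,2\ell,\dots,(d-1)\ell$ have $b$ children, and its nodes at depth $r$ are leaves. All other nodes have one child. It has $yb^{d-1}$ leaves, which form a $1-O(1/b)$ fraction of its nodes.

Let $\beta=\lfloor b/(2J+2)\rfloor$ and $x=2\theta\beta b^{d-1}=\Theta(\lambda)$. Fix a shape $P$ in the support of $D$, with $k$ marks, and a vector $\mathbf w\in\{1,\dots,J+1\}^k$. For $i=1,2$, form $T^i_{P,\mathbf w}$ from the $r$-trunk of $P$ by making tip $s$ the root of a bush with $2w_s\beta/i$ branches. This tree is $\ell$-thin, has $O(S)$ nodes, and has the same height as $P$. At rate $i\theta$, the leaves of bush $s$ receive Poisson($w_sx$) marks, for both values of $i$.

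Let $P(k_1,\dots,k_k)$ be the shape obtained by attaching to tip $s$ exactly $k_s$ paths of $r$ edges, each ending in a mark. Thus $P(1,\dots,1)=P$. Writing $\mathbf 1_P$ for the unit mass at $P$, define
$$I_{P,\mathbf w}=\sum_{k_1+\dots+k_k\le J}\ \prod_{s=1}^k\frac{e^{-w_sx}(w_sx)^{k_s}}{k_s!}\ \mathbf 1_{P(k_1,\dots,k_k)}.$$
We claim that
$$\|\bar v_i(T^i_{P,\mathbf w})-I_{P,\mathbf w}\|=O(1/b).\tag{5}$$
For $k=0$ the tree is a single node, and the error is $O(1/S)$. For $k\ge1$ and $k'\le J$, both measures give mass $O(\lambda^{k'})$ to outcomes with $k'$ marks, and these masses agree up to a factor $1+O(1/b)$. Given $k'$, with probability $1-O(1/b)$ all marks are on leaves of bushes and no two share a branch. The conditional laws of the shape are therefore $O(1/b)$ apart in total variation. This proves (5).

By the invertibility of Vandermonde matrices, there are constants $c_1,\dots,c_{J+1}$ such that $\sum_wc_ww^t$ equals 1 for $t=1$ and 0 for all other $0\le t\le J$. Expanding the product gives
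$$\sum_{\mathbf w}\ \prod_{s=1}^k\frac{c_{w_s}e^{w_sx}}x\ I_{P,\mathbf w}=\mathbf 1_P.$$
These coefficients are $O(\lambda^{-k})$. Hence $D=\sum\alpha_{P,\mathbf w}I_{P,\mathbf w}$ with $\sum|\alpha_{P,\mathbf w}|=O(\|D\|)$.

For each positive coefficient, give that mass to $T^1_{P,\mathbf w}$ in $C_1$. For each negative coefficient, give its absolute value to $T^2_{P,\mathbf w}$ in $C_2$. By (5), the residual
$$D'=D-\bar v_1(C_1)+\bar v_2(C_2)$$
has norm $O(\|D\|/b)$. By Lemma 5, the parts of the two views that are not $\ell$-long have norm $O(b\|D\|/S)$. The same then holds for $D'$. ∎

*Proof (Iteration).* Run $d$ rounds, with $\ell=(J^2+1)^{d-1}\ell_0,\dots,(J^2+1)\ell_0,\ell_0$. Pass the $\ell$-long part of each residual to the next round, and add up the populations. Heights never increase. The parts set aside have total norm $O(b\|D\|/S)$, and the last residual has norm $O(b^{-d}\|D\|)=O(\|D\|/S)$. ∎

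### D.3 Proof of Lemma 4

*Proof.* Couple the forests so that they share their $W$-trees and the labeled shapes of all other trees. The observer's two runs agree until it opens a node outside the $W$-trees. Given all shapes, the trees are independent, and each comes from $U$ with probability at most $\gamma$. So each time the observer first opens a node in a tree, that tree comes from $U$ with conditional probability at most $\gamma$. The advantage is at most $Q\gamma$. ∎

### D.4 Proof of Proposition 4

Write $M=M_K$, and abbreviate $\sim_{Q_j}$ and $\approx_{Q_j,M\eta_j}$ to $\sim$ and $\approx$. The induction has a number of steps that depends only on $J$, so all implied constants stay bounded.

*Proof (Base Cases).* Let $A$ put mass $M$ on the complete $b$-ary tree with $b^{Jj}$ leaves, with each edge replaced by a path of $\omega$ edges. This tree has $\Theta(S)$ nodes, and a constant fraction of them are leaves. So $A$ satisfies (i) and (ii) with $r_{j,K}=Jj\omega$. Put $H_{j,K}=J^2\omega+1$.

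If $K=0$, take $A_1=A$ and $A_2=0$. Since $M=o(1)$, both forests are empty with probability $1-o(1)$.

If $j=2$, apply Lemma 3 with $\ell_0=1$ to the negative of the $\omega$-long part of $\bar v_1(A)$. Take $A_1=A+C_1$ and $A_2=C_2$. Together with Lemma 5, this gives
$$\|\bar v_1(A_1)-\bar v_2(A_2)\|=O(Mb^{1-2J})=O(M\eta_2).$$
A shape is itself a marked tree, so adding slack makes the two shape measures equal. Since $Q_2<1$, the observer sees nothing else, and (iii) follows. ∎

*Proof (Inductive Step).* Let $j\ge3$ and $K\ge1$. Put $H'=H_{j,K-1}$ and $r'=r_{j,K-1}$.

**Substitution.** Let $G$ have subdivision length $\ell=\omega H'$. Take populations $A_1^\circ,A_2^\circ$ and slack $\xi_1,\xi_2$ from case $(j-1,K)$ at scale $S/|G|$. Put $U_i=v_i(A_i^\circ[G])$, and let $L_i$ be the $\ell$-long part of $\xi_i[G]$. By Lemma 2(b), the rest of $\xi_i[G]$ has norm $O(b^{1-J}M\eta_{j-1})=O(M\eta_j)$. Lemma 2(a) and (c) now give
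$$U_1+L_1\approx U_2+L_2,\qquad \|L_i\|=O(M\eta_{j-1}).\tag{6}$$
All these trees have height at most $H^\circ=H_{j-1,K}(J\ell+1)$.

Under substitution, a $(k,r)$-spider becomes a $(k,(r+1)(J\ell+1)-1)$-spider with probability $\Omega(1)$. It suffices that the $k$ paths separate at the root of the root's copy and that all marks land on leaves of their copies. Hence $A_1^\circ[G]$ satisfies (ii), and this defines $r_{j,K}$.

**Compensation.** Apply Lemma 3 to $D=\bar L_1-\bar L_2$ with $\ell_0=H'$, obtaining $C_1,C_2$. The errors have norm $O(M\eta_{j-1}b/S)=O(M\eta_j)$. Keep the $H'$-long part of each $v_i(C_i)$. Cancel the remaining discrepancy by adding its positive and negative parts to opposite sides. This gives measures $Z_1,Z_2$ on $H'$-long marked trees with
$$Z_i\approx v_i(C_i),\qquad \bar Z_1+\bar L_2=\bar Z_2+\bar L_1=:\Gamma,\qquad \|\Gamma\|=O(M\eta_{j-1}).\tag{7}$$
The measure $\Gamma$ is supported on the set $\mathcal P$ of $H'$-long shapes of height at most $H^\circ$. This set has $O(1)$ elements.

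**Cover.** Take $A_1',A_2'$ from case $(j,K-1)$ at scale $S$, and note that $M_{K-1}=\lambda M$. For $P\in\mathcal P$, define a random operation $\langle P\rangle$ on marked trees. It replaces the root by the $r'$-trunk of $P$ and attaches each child of the old root to an independent uniform tip. Marks on the old root stay at the root. If $P$ has no marks, the operation does nothing.

This operation preserves norms. It also preserves $\sim$, because each opening can be simulated with at most one opening. It turns the $(k(P),r')$-spider into $P$ with probability $\Omega(1)$.

The operation adds $O(1)$ nodes, which receive a mark with probability $O(\theta)$. Consequently $v_i(A_i'\langle P\rangle)$ dominates $\frac12v_i(A_i')\langle P\rangle$, and
$$\|v_i(A_i'\langle P\rangle)-v_i(A_i')\langle P\rangle\|=O(|A_i'|\theta/\lambda)=O(M\eta_j).$$
Put $A_i^*=\sum_{P\in\mathcal P}A_i'\langle P\rangle$ and $W_i=v_i(A_i^*)$. We obtain
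$$W_1\approx W_2,\qquad \bar W_1(P)=\Omega(M\lambda^{k(P)+1})\quad\text{for all }P\in\mathcal P.\tag{8}$$
Since $\Gamma(P)\le\|\Gamma\|\lambda^{k(P)}$, we have $\Gamma\le\gamma\bar W_1$ with $\gamma=O(\eta_{j-1}/\lambda)$. As $j\ge3$ and $J\ge5$,
$$\gamma=O(b^{4-J})=o(1),\qquad Q_j\gamma=O(b^{-2}).$$
We can therefore split $W_1=W_0+W'$ with $\bar W_0=\bar L_2$ and $\bar W'\ge\bar W_1/2$.

**Assembly.** Let $A_i=A_i^\circ[G]+C_i+A_i^*$. Properties (i) and (ii) hold by construction. For (iii), we use $W'$ as the cover in Lemma 4:
$$\begin{aligned}
v_1(A_1)&\approx U_1+Z_1+W_0+W'&&\text{by (7)}\\
&\sim U_1+Z_2+L_1+W'&&\text{by (7) and Lemma 4}\\
&\approx U_2+Z_2+L_2+W'&&\text{by (6)}\\
&\sim U_2+Z_2+W_0+W'&&\text{by Lemma 4}\\
&\approx v_2(A_2)&&\text{by (7) and (8).}
\end{aligned}$$

All trees used, including those in the slack, have height at most
$$H_{j,K}:=H^\circ+H'\le3J\omega\,H_{j-1,K}H_{j,K-1}.$$
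So $u_{j,K}=\log(3J\omega H_{j,K})$ satisfies $u_{j,K}\le u_{j-1,K}+u_{j,K-1}$. Its base values are $O(J^2\log J)$. Hence $u_{j,K}\le2^{j+K}O(J^2\log J)=2^{O(J)}$, which proves the height bound. ∎

### D.5 Proof of Theorem 2

Statements about the random instances below hold with probability $1-o(1)$.

*Proof (Two Forests).* Apply Proposition 4 with $j=J$, $K=J-2$ and $S=b^{J^2}$. Then
$$M=b^{J^2-3J},\qquad Q:=Q_J=M\lambda=b^{J^2-4J},\qquad M\eta_J=b^{-J}.$$
Let $\mathcal F_i$ be the forest with intensity $A_i$, marked at rate $i\theta$ with no outcomes discarded. The expected number of trees with more than $J$ marks is $O(M\lambda^{J+1})=o(1)$. The slack also has total mass $o(1)$. So an observer with $Q$ openings distinguishes $\mathcal F_1$ from $\mathcal F_2$ with advantage $o(1)$.

Let $n_i$ be the expected number of nodes in $\mathcal F_i$. By (i) and (ii), $n_1=\Theta(MS)$. The number of marks has mean $i\theta n_i$ and variance $O(Q)$, and $\theta n_1=\Theta(Q)$. The observer sees this number, so Chebyshev's inequality forces
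$$n_1=(2+o(1))\,n_2.$$
The number of nodes has variance $O(MS^2)=o(n_i^2)$, so it equals $(1+o(1))n_i$. Each forest has $\Theta(M)$ trees and $\Theta(Q)$ marks. ∎

*Proof (Two Graphs).* Add a seed as the parent of all roots. For class (b), also replace each list of more than two children by a balanced binary tree with those children, in order of label, as its leaves. Call the added nodes, including the seed, *auxiliary*. Each has at least two children, so there are fewer auxiliary nodes than forest nodes.

Let $h\ge2$ be a common bound on the depth of the two resulting trees. We can take $h=H_{J,J-2}$ for (a), and $h$ an absolute constant times $H_{J,J-2}\log n_1$ for (b).

Draw two independent uniform permutations $\pi_1,\pi_2$ of the forest nodes. Join each forest node $u$ to $\pi_1(u)$ and to $\pi_2(u)$ by new paths of $2h$ edges. Give all added vertices independent uniform labels. Name each vertex by the first $\lceil10J^2\log b\rceil$ bits of its label, which makes the names distinct.

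The graph is simple, and in case (b) its maximum degree is at most 7. The new paths are too long to be shortcuts, so each tree node's distance from the seed is its depth. Distance layers therefore give $R\le2h+1$, as required.

With $n'$ forest nodes, the number of edges lies between $(4h+1)n'$ and $(4h+2)n'$. So the two graphs have edge counts in fixed ranges that are separated by a factor of at least $1.8-o(1)$. This exceeds $5/3$, so an estimate with relative error $1/4$ tells them apart. ∎

*Proof (Mixing).* By Friedman (2008), the 4-regular multigraph formed by two independent uniform permutations has second eigenvalue at most $2\sqrt3+o(1)<3.5$, with probability $1-o(1)$. Hence every set of $a\le n'/2$ forest nodes is joined to the other forest nodes by at least $a/4$ new paths.

Consider a cut with $c$ edges, and let $A$ be a side containing $a\le n'/2$ forest nodes. Then $a\le4c$. If $A$ contains $a'$ auxiliary nodes, counting their children gives $2a'\le a+a'+c$, so $a'\le5c$. Each new path that meets $A$ has an endpoint in $A$ or contains a cut edge, so there are at most $4a+c$ such paths. Thus $|A|=O(hc)$.

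Fewer than $|A|$ tree edges lie inside $A$. The degrees in $A$ therefore sum to at most $6|A|+c=O(hc)$, and the conductance is $\phi=\Omega(1/h)$. A lazy reversible chain satisfies
$$|P^t(u,v)/\pi(v)-1|\le(1-\phi^2/2)^t/\min_x\pi(x)$$
(Sinclair and Jerrum 1989). So a single value $\tau=O(h^2\log n)$ is valid for both graphs. ∎

*Proof (Simulation).* An observer of $\mathcal F_i$ can simulate $Q/b$ graph queries as follows. It first puts the marks in random order. Given the forest and the number of marks, they are independent uniform forest nodes. Whenever an answer requires an undetermined value $\pi_s(u)$ or $\pi_s^{-1}(u)$, the observer uses the next mark. This takes at most four marks per query, so there are enough of them.

The observer then opens the forest nodes involved and all their ancestors. This determines the required tree edges, auxiliary nodes and depths. Distances along a new path follow from the depths of its endpoints. Each query takes $O(1)$ openings, so the total is below $Q$.

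Under true random permutations, each newly revealed value is uniform on all but $O(Q)$ forest nodes. The simulation can therefore be coupled with the real execution, with failure probability $O(Q^2/(MS))=o(1)$.

An algorithm that succeeded with probability $2/3$ within $Q/b$ queries would thus give an observer with advantage $1/3-o(1)$, which is impossible. Finally, $n=b^{2J^2-3J+o(1)}$, and for $J\ge5$,
$$(2J^2-3J)\left(\frac12-\frac2J\right)=J^2-\frac{11}2J+6<J^2-4J-1.$$
Hence $n^{1/2-2/J}<Q/b$ for large $b$. ∎
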